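Claude

*Autonomous unpublished manuscript*

УДК 517.9
MSC 47J20, 49J40, 65K15, 90C25

# A SHORT CONVERGENCE PROOF FOR POPOV'S MIRROR-PROX ALGORITHM IN THE SMOOTH AND POLYHEDRAL ENTROPY SETTINGS

**Abstract.** Denisov, Dudar, Semenov and Vedel stated that the Bregman version of Popov's algorithm converges for solvable finite-dimensional variational inequalities with pseudo-monotone $L$-Lipschitz operators. Their step bound is $\lambda<(\sqrt2-1)\sigma/L$, where $\sigma$ is the strong convexity constant of the distance generating function $\varphi$. We give a short proof for the larger range $\lambda<\sigma/(2L)$ under the condition that their argument uses tacitly: $\varphi$ is subdifferentiable at some cluster point of the iterates. We remove this condition for entropy distances on polyhedra, and so cover every version of the algorithm in their paper. An example in $\mathbb R^3$ shows that the statement is false if no condition is added.

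**Keywords:** variational inequality, pseudo-monotone operator, Bregman divergence, Popov's algorithm, convergence.

## 1. Introduction

Saddle point and equilibrium problems are often solved, as variational inequalities, by methods of extra-gradient type. The method of L. D. Popov [2] needs only one operator value per iteration. S. V. Denisov, V. V. Dudar, V. V. Semenov and Ya. I. Vedel [1] replaced its projections by Bregman prox mappings; see also [3]. Theorem 1 of [1] asserts convergence for $\lambda<(\sqrt2-1)\sigma/L$ and every distance generating function $\varphi$.

The proof in [1] passes to the limit in $\nabla\varphi$ at a cluster point of the iterates. This requires the point to lie in the domain $C^o$ of $\nabla\varphi$, which can fail even for the entropy. F. Orabona [4] noted this gap in the parallel proof in [3]. For convex-concave saddle point problems and $\lambda<\sigma/(3L)$, he gave a streamlined proof of the differentiable case. He also settled the entropy on a product of two simplices by a separate boundary argument. His paper is the closest to ours.

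**Theorem 1 of [1] is false as printed, so we do not prove it in that form.** We give a counterexample, and we prove convergence for all $\lambda<\sigma/(2L)$ in two cases:

- some cluster point lies in $C^o$, which is the case that the argument of [1] treats (Theorem 1);
- the feasible set is a polyhedron, and $\varphi$ is a smooth convex function plus entropy terms (Theorem 2).

The simplification comes from the function $V_n(u)=d(u,x_n)+d(x_n,y_{n-1})$. In [1, 4] its second term carries a weight depending on the step, and several coefficients are balanced by Young's inequality. Without the weight, the algorithm satisfies an inequality of the same form as the proximal point method. The function $V_n$ measures its own decrease, and the only error term is bounded by substituting $u=y_n$ in the inequality that contains it. No constants have to be tuned.

Several ingredients are known. Adding two prox inequalities, and bounding the error through the Lipschitz property of the prox mapping, goes back to A. Nemirovski [5]; see also [6]. The threshold $1/(2L)$ appears for the Euclidean monotone case in [7]. Theorem 2 follows the idea of [4]: a cluster point solves the problem on a face, and the divergence controls the distance to that face. Our version needs no explicit update formulas, no multipliers and no separate optimality conditions for active and inactive coordinates.

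Sect. 2 fixes the assumptions and Sect. 3 recalls the algorithm. Convergence is proved in Sect. 4. Sect. 5 contains the counterexample, on which the convergence proofs do not depend. Sect. 6 concludes.

## 2. Preliminaries

Let $E$ be a finite-dimensional real normed space, and let $(a,b)$ be the value of $a\in E^*$ at $b\in E$. We study the problem

$$\text{find } x\in C \text{ such that } (Ax,u-x)\ge0\quad\forall u\in C. \tag{1}$$

As in [1], we assume throughout that:

- $C\subseteq E$ is closed and convex;
- $A:C\to E^*$ is pseudo-monotone and Lipschitz with constant $L>0$;
- the solution set $S$ of (1) is nonempty.

**Remark 1.** Pseudo-monotonicity means that $(Ax,y-x)\ge0$ implies $(Ay,y-x)\ge0$ for $x,y\in C$. In particular, $(Ay,z-y)\le0$ for $z\in S$ and $y\in C$.

The *distance generating function* $\varphi$ [1, 8] is convex and continuous on $C$, and we set it equal to $+\infty$ elsewhere. On $C^o=\{x\in C:\partial\varphi(x)\ne\emptyset\}$ its subdifferential has a continuous selection $\nabla\varphi$. Its Bregman divergence satisfies, for some $\sigma>0$,

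$$d(u,x):=\varphi(u)-\varphi(x)-(\nabla\varphi(x),u-x)\ge\frac\sigma2\|u-x\|^2,\qquad u\in C,\ x\in C^o. \tag{2}$$

Expanding the definition gives

$$d(u,x)=d(u,v)+d(v,x)+(\nabla\varphi(v)-\nabla\varphi(x),u-v). \tag{3}$$

For $x\in C^o$ and $g\in E^*$, the function $(g,\cdot)+d(\cdot,x)$ has a unique minimizer $v=\pi_x(-g)$ on $C$. It lies in $C^o$ and satisfies the standard optimality condition $(g+\nabla\varphi(v)-\nabla\varphi(x),u-v)\ge0$ for all $u\in C$ [8]. By (3), this is the *prox inequality*

$$d(u,v)+d(v,x)\le d(u,x)+(g,u-v)\qquad\forall u\in C. \tag{4}$$

We single out two settings. In the *smooth setting* $C^o=C$, as for $\varphi=\frac12\|\cdot\|_2^2$.

In the *polyhedral entropy setting* $C$ is a polyhedron and $\varphi=\psi+\sum_{i=1}^m\ell_i\ln\ell_i$ on $C$, with $0\ln0=0$. Here $\psi$ is convex and continuously differentiable on $E$. Each $\ell_i$ is affine, nonnegative on $C$ and not identically zero there. The set $C^o$ consists of the points of $C$ where all $\ell_i$ are positive, $\nabla\varphi$ is the usual gradient, and

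$$d(u,x)=d_\psi(u,x)+\sum_{i=1}^m\Big[\ell_i(u)\ln\frac{\ell_i(u)}{\ell_i(x)}-\ell_i(u)+\ell_i(x)\Big], \tag{5}$$

where $d_\psi$ is the divergence of $\psi$. All summands are nonnegative. Formula (5) also shows that $d(p,x)\to0$ as $x\to p$, for every $p\in C$.

In this second setting only, we use Hoffman's bound for linear inequalities [9] in the following form. If $F=\{u\in C:\ell_i(u)=0\ \forall i\in J\}$ is nonempty, there is a constant $c$ such that

$$\operatorname{dist}(y,F)\le c\sum_{i\in J}\ell_i(y)\qquad\forall y\in C. \tag{6}$$

**Remark 2.** The two settings include all the examples of [1]. The first contains the Euclidean distance on any closed convex set. The second contains the entropy on a simplex or a product of scaled simplices, and the entropy–Euclidean distance on the product of a simplex and an $\ell_1$-ball.

## 3. The Algorithm

**Algorithm 1** ([1]). Given $x_1\in C^o$, $y_1\in C$ and $\lambda>0$, compute

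$$x_{n+1}=\pi_{x_n}(-\lambda Ay_n),\qquad y_{n+1}=\pi_{x_{n+1}}(-\lambda Ay_n).$$

For $n\ge3$ and $u\in C$ put

$$V_n(u)=d(u,x_n)+d(x_n,y_{n-1}).$$

This function acts as a divergence from $u$ to $y_{n-1}$, since by (2)

$$V_n(u)\ge\frac\sigma2\big(\|u-x_n\|^2+\|x_n-y_{n-1}\|^2\big)\ge\frac\sigma4\|u-y_{n-1}\|^2. \tag{7}$$

**Remark 3.** For the implicit proximal point method $y_n=\pi_{y_{n-1}}(-\lambda Ay_n)$, inequality (4) reads

$$d(u,y_n)+d(y_n,y_{n-1})\le d(u,y_{n-1})+\lambda(Ay_n,u-y_n).$$

Up to one constant factor, Lemma 1 below is this inequality with $V_n$ in place of $d(\cdot,y_{n-1})$.

## 4. Main Results

In this section $0<\lambda<\sigma/(2L)$, so that $\theta:=(2\lambda L/\sigma)^2<1$.

**Lemma 1.** *For all $n\ge3$ and $u\in C$,*

$$V_{n+1}(u)+(1-\theta)V_n(y_n)\le V_n(u)+\lambda(Ay_n,u-y_n). \tag{8}$$

*Proof.* Both $x_{n+1}$ and $y_n$ are prox steps from $x_n$, so (4) gives

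$$\begin{aligned}
d(u,x_{n+1})+d(x_{n+1},x_n)&\le d(u,x_n)+\lambda(Ay_n,u-x_{n+1}),\\
d(x_{n+1},y_n)+d(y_n,x_n)&\le d(x_{n+1},x_n)+\lambda(Ay_{n-1},x_{n+1}-y_n).
\end{aligned}$$

Sum these and add $d(x_n,y_{n-1})$ to both sides. With $T=\lambda(Ay_{n-1}-Ay_n,x_{n+1}-y_n)$ we get

$$V_{n+1}(u)+V_n(y_n)\le V_n(u)+\lambda(Ay_n,u-y_n)+T.$$

The choice $u=y_n$ yields

$$\sigma\|x_{n+1}-y_n\|^2\le V_{n+1}(y_n)\le T\le\lambda L\|y_n-y_{n-1}\|\,\|x_{n+1}-y_n\|.$$

Hence $\|x_{n+1}-y_n\|\le\frac{\lambda L}\sigma\|y_n-y_{n-1}\|$, and so $T\le\frac{\lambda^2L^2}\sigma\|y_n-y_{n-1}\|^2\le\theta V_n(y_n)$ by (7). □

For $u\in S$ the last term of (8) is nonpositive by Remark 1. Therefore

$$V_n(z)\text{ is nonincreasing for each }z\in S,\qquad\sum_nV_n(y_n)<\infty. \tag{9}$$

In particular, the iterates are bounded, $d(y_n,x_n)\to0$ and $d(x_n,y_{n-1})\to0$. By (2), if $x_n\to p$ along a subsequence, then $y_{n-1}$, $y_n$ and $x_{n+1}$ also tend to $p$ along it.

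**Theorem 1.** *Let the standing assumptions of Sect. 2 hold, and let $0<\lambda<\sigma/(2L)$. Suppose that $(x_n)$ has a cluster point $p\in C^o$, as it always does in the smooth setting. Then $p\in S$, and $(x_n)$, $(y_n)$ converge to $p$.*

*Proof.* Fix $u\in C$. The function $d(u,\cdot)$ is continuous on $C^o$. So along a subsequence with $x_n\to p$, both $V_n(u)$ and $V_{n+1}(u)$ tend to $d(u,p)$. In the limit (8) becomes $(Ap,u-p)\ge0$, and thus $p\in S$.

By (9), $V_n(p)$ is nonincreasing, and along the subsequence it tends to $d(p,p)=0$. Hence $V_n(p)\to0$, and (7) gives $x_n\to p$ and $y_n\to p$. □

Since $\sqrt2-1<\frac12$, this already covers the case treated in [1]. For entropy distances all cluster points may lie outside $C^o$, and one more estimate is needed.

**Lemma 2.** *In the polyhedral entropy setting, for every $p\in C$ there is an integer $k\ge3$ such that*

$$\lambda(Ay_n,p-y_n)\le k\,d(y_n,x_n)\quad\text{whenever } n\ge k \text{ and } \|x_n-p\|\le1/k.$$

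*Proof.* Otherwise choose a violating index $n=n_k$ for each $k$. All limits below are taken along these indices, so $x_n,y_n,y_{n-1}\to p$. After passing to a subsequence, we may assume that for each $i$

$$\gamma_{n,i}:=\ln\frac{\ell_i(y_n)}{\ell_i(x_n)}\to\gamma_i\in[-\infty,+\infty].$$

Put $J=\{i:\gamma_i>0\}$ and $F=\{u\in C:\ell_i(u)=0\ \forall i\in J\}$.

The $i$-th bracket of (5) for $d(y_n,x_n)$ equals $\ell_i(y_n)(\gamma_{n,i}-1+e^{-\gamma_{n,i}})$. For $i\in J$ the second factor is eventually bounded away from zero, so $\ell_i(y_n)=O(d(y_n,x_n))$. Hence $p\in F$, and by (6) there are $u_n\in F$ with $\|u_n-y_n\|=O(d(y_n,x_n))$.

For fixed $u\in F$, (4) and (5) give

$$\lambda(Ay_{n-1},y_n-u)\le d(u,x_n)-d(u,y_n)=\sum_{i\notin J}\ell_i(u)\gamma_{n,i}+o(1).$$

The upper limit of the right side is at most $0$. Thus $(Ap,u-p)\ge0$, and pseudo-monotonicity gives $f(u):=(Au,p-u)\le0$ on $F$. The function $f$ is Lipschitz on bounded subsets of $C$, so

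$$f(y_n)\le f(y_n)-f(u_n)=O(d(y_n,x_n)).$$

This contradicts the choice of $n_k$ for large $k$. □

**Theorem 2.** *Let the standing assumptions of Sect. 2 hold in the polyhedral entropy setting, and let $0<\lambda<\sigma/(2L)$. Then $(x_n)$, $(y_n)$ converge to the same point of $S$.*

*Proof.* Let $p$ be a cluster point of $(x_n)$, take $k$ from Lemma 2, and let $0<\varepsilon\le\sigma/(2k^2)$. By (5), $\liminf V_n(p)=0$. So by (9) there is $N\ge k$ with

$$V_N(p)+k\sum_{n\ge N}V_n(y_n)<\varepsilon.$$

If $n\ge N$ and $V_n(p)<\varepsilon$, then $\|x_n-p\|\le1/k$, and the two lemmas give $V_{n+1}(p)\le V_n(p)+kV_n(y_n)$. By induction, $V_n(p)<\varepsilon$ for all $n\ge N$. Hence $V_n(p)\to0$, and $x_n,y_n\to p$.

If $(Ap,u-p)<0$ for some $u\in C$, then (8) forces $V_n(u)\to-\infty$, which is impossible. So $p\in S$. □

## 5. A counterexample

We now show that the standing assumptions alone do not imply convergence. E. Pauwels [10] showed that $x\to p$ need not imply $d(p,x)\to0$ on non-polyhedral sets, and our example exploits this effect. A conserved dual coordinate and a logarithmic oscillation also occur in the example of W. Li and K. Wei [11] for policy mirror descent. Their function is not strongly convex, so it does not satisfy (2).

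**Theorem 3.** *In Euclidean $\mathbb R^3$ there are $C$, $A$, $\varphi$ satisfying the standing assumptions of Sect. 2, and a point $x_1=y_1\in C^o$, such that $(x_n)$ diverges for every sufficiently small $\lambda>0$.*

*Proof.* **The data.** Let $\mu(r)=r^2(2+\sin\ln|r|)$ and $\mu(0)=0$. This function is $C^1$ and satisfies $\mu(r)\ge r^2$. It is convex, because $\mu''(r)=4+\sin\ln|r|+3\cos\ln|r|>0$ for $r\ne0$. For $r\neq0$ put

$$\kappa(r)=\frac{r\mu'(r)}{\mu(r)}=2+\frac{\cos\ln|r|}{2+\sin\ln|r|}\in[1,3].$$

For $x=(r,s,t)$ write $w=st-\mu(r)^2$ and $\rho=\sqrt{r^2+s^2}$, and define

$$C=\{x:\ s,t\ge0,\ \mu(r)\le\sqrt{st}\},\qquad\varphi(x)=\tfrac12\|x\|^2-4w^{1/4},\qquad Ax=\min\{1,\rho^7\}\,(-s,r,0).$$

The set $C$ is closed and convex. The function $\sqrt{st-m^2}$ is concave and decreasing in $m$ on the cone $s,t\ge0$, $0\le m\le\sqrt{st}$. Hence $\sqrt w$ and $w^{1/4}$ are concave on $C$, and (2) holds with $\sigma=1$.

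If $w(x)=0<w(v)$, then $w^{1/4}(x+\varepsilon(v-x))\ge\sqrt\varepsilon\,w^{1/4}(v)$ for $0<\varepsilon<1$, so $\partial\varphi(x)=\emptyset$. Thus $C^o$ is the open set $\{x\in C:w>0\}$. On it $\varphi$ has the continuous gradient

$$\nabla\varphi(x)=\big(r+2P\mu(r)\mu'(r),\ s-Pt,\ t-Ps\big),\qquad P=w^{-3/4}.$$

The operator $A$ is $8$-Lipschitz, and $0\in S$. At every point $Ax$ is a positive multiple of $(-s,r,0)$. The latter field is monotone, so $A$ is pseudo-monotone.

Take $x_1=y_1=(1,\sqrt5,\sqrt5)$, where $\nabla\varphi=(21,0,0)$.

**The dual iterates.** Put $\Delta_n=-\lambda Ay_n$. Since $C^o$ is open,

$$\nabla\varphi(x_{n+1})=\nabla\varphi(x_n)+\Delta_n,\qquad\nabla\varphi(y_{n+1})=\nabla\varphi(x_{n+1})+\Delta_n.$$

By strong convexity, $\|x_{n+1}-x_n\|$ and $\|y_{n+1}-x_{n+1}\|$ are at most $\|\Delta_n\|$. Hence $x_2,y_2,x_3\to x_1$ and $V_3(0)\to d(0,x_1)$ as $\lambda\to0$. By (7) and (9), for small $\lambda$ all iterates lie in one fixed ball. Below, $K$ denotes constants independent of $n$ and of small $\lambda$.

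Let $Q=\{\xi:\xi_1>0,\ \xi_2\le0,\ \xi_3=0\}$. If $\nabla\varphi(y_n)\in Q$, then $r>0$ at $y_n$, and so $\Delta_n\in Q$. By induction, all $\nabla\varphi(x_n)$, $\nabla\varphi(y_n)$ and $\Delta_n$ lie in $Q$. The $\ell_1$-norm is additive on $Q$, so $N_n=\|\nabla\varphi(x_n)\|_1$ satisfies

$$\|\Delta_n\|\le N_{n+1}-N_n,\qquad N_n\le\|\nabla\varphi(y_n)\|_1. \tag{10}$$

At every iterate we have $t=Ps$, $\|\nabla\varphi\|_1\le K(1+P)$ and $\rho^4\le2st+2s^4\le Ks$. Therefore $\rho^4\|\nabla\varphi\|_1\le K$, and

$$\|\Delta_n\|\le\lambda\rho(y_n)^8\le K\lambda N_n^{-2}. \tag{11}$$

It follows that $\Delta_n\to0$, by (10) if $(N_n)$ is bounded and by (11) otherwise. So $\rho(y_n)\to0$ and $\rho(x_n)\to0$. Since $w\le st$, also $w(x_n)\to0$.

**The quantity $H_n=d(0,x_n)$ has a positive limit.** The limit exists by (9). From (3) and $(\Delta_n,y_n)=0$ we get

$$H_{n+1}-H_n\ge(\Delta_n,x_n)=(\Delta_n,x_n-y_n).$$

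The right side vanishes for $n=1$. For $n\ge2$, by (10) and (11), it is at least

$$-\|\Delta_n\|\,\|\Delta_{n-1}\|\ge-K\lambda\frac{N_n-N_{n-1}}{N_n^2}\ge-K\lambda\Big(\frac1{N_{n-1}}-\frac1{N_n}\Big).$$

Hence $\lim H_n\ge H_1-K\lambda>0$ for small $\lambda$.

**Divergence.** Write $x_n=(r_n,s_n,t_n)$, and let $\beta_n$ be the first coordinate of $\nabla\varphi(x_n)$. At the iterates $P\mu^2=t^2-w^{1/4}$. Substituting this and $t=Ps$ into the gradient and into $H_n=(\nabla\varphi(x_n),x_n)-\varphi(x_n)$, we obtain

$$H_n=\big(2\kappa(r_n)-\tfrac32\big)t_n^2+o(1),\qquad r_n\beta_n=2\kappa(r_n)t_n^2+o(1).$$

Suppose that $(t_n)$ converges. By the first relation its limit is positive and $\kappa(r_n)$ converges. By the second, $r_n\beta_n$ has a positive limit. Since $\beta_n\ge21$ and $\beta_{n+1}-\beta_n\to0$, it follows that $r_{n+1}/r_n\to1$.

So $\ln r_n\to-\infty$ with increments tending to zero. But $\kappa$ is a nonconstant continuous periodic function of $\ln r$, so $\kappa(r_n)$ cannot converge. This contradiction shows that $(t_n)$ diverges. □

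## 6. Conclusion

In terms of $V_n$, Algorithm 1 satisfies an inequality of proximal point type whenever $\lambda<\sigma/(2L)$. Convergence follows in a few lines if a cluster point lies in $C^o$, and with one more lemma for entropy distances on polyhedra. Theorem 3 shows that the statement in [1] needs some additional hypothesis. We have not determined whether polyhedrality of $C$ alone is enough for an arbitrary distance generating function.
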